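# A Local Chen-Stein Theorem for Rare Events with a Dependency Graph, with Applications to Entropy and Relative Entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $W$ be a sum of Bernoulli random variables with a dependency graph and mean $\lambda$, and let $\theta=(b_1+b_2)/\lambda$ be the Chen-Stein bound on its total variation distance from the Poisson distribution. Let $\delta$ be the largest expected number of successes in a neighborhood. The first part of this work shows that, if $\lambda\ge1$, $\theta\le 1/16$ and $\delta\le\lambda^{1/4}$, then every point probability of $W$ is within $C\theta/\sqrt\lambda$ of the Poisson one. This order is optimal, and some condition on $\delta$ is necessary. No smoothness estimate and no bound on the degrees are needed. A local central limit theorem is also proved for events that occur in clusters, when $\lambda\to\infty$, $\delta\to0$, and the local cluster sizes have an aperiodic limit law whose mean is the limit of $\mathrm{Var}(W)/\lambda$. The second part assumes that $\lambda\ge1$, $\delta\le1/8$, $\theta$ is small, and the degrees are $O(\sqrt\lambda)$. It places the relative entropy, Chernoff information and squared Hellinger distance between constant multiples of $(b_2-b_1)^2/\lambda^2$ and $\theta^2$, and it gives the first-order correction to the Poisson approximation of the entropy.

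## I. Introduction

The number $W$ of rare and weakly dependent events that occur is approximately Poisson distributed. The Chen-Stein method [6] quantifies this using only the probabilities of single events and of pairs of events. In the form given by Arratia, Goldstein and Gordon [1, Theorem 1], it implies for locally dependent events that

$$d_{\rm TV}(P_W,\mathrm{Po}(\lambda))\le\theta\triangleq\frac{b_1+b_2}{\lambda},\tag{1}$$

where $\lambda=\mathbb EW$ and the coefficients $b_1,b_2$ are recalled in Section II-A.

Information measures depend on the individual probabilities $\mathbb P(W=k)$. The Poisson probabilities are at most of order $\lambda^{-1/2}$, so (1) does not determine any single probability once $\theta$ exceeds $\lambda^{-1/2}$. For independent summands, the local distance

$$d_{\rm loc}(P,Q)\triangleq\sup_k|P(k)-Q(k)|$$

is known to be of the smaller order $\theta/\sqrt\lambda$ when $\lambda$ is large and $\theta$ is small (see [3], [19] and references therein).

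For dependent summands, the general approach to local limit theorems originates with McDonald [14]. It was developed within Stein's method by Röllin and Ross [15] and by Barbour, Röllin and Ross [4]. These results require an additional estimate of the smoothness of the distribution of $W$, or of its conditional distributions. That estimate is obtained separately for each model, from embedded independent variables or from a suitable exchangeable pair. For subgraph counts in random graphs, local limit theorems have also been proved by methods tailored to that model [9], [16].

On the information-theoretic side, Kontoyiannis, Harremoës and Johnson [13] bounded the relative entropy between $P_W$ and $\mathrm{Po}(\lambda)$. Their bound for dependent summands has no counterpart of the factor $1/\lambda$ in (1). Sason [17], whose paper is the starting point here, used (1) to estimate the entropy of dependent sums, and showed in [18] that the local distance sharpens such estimates. The two-sided bounds in [17] on the relative entropy and related quantities require independence. The same is true of the sharp bounds of Zacharovas and Hwang [19] and of Bobkov, Chistyakov and Götze [5].

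This paper shows that probabilities of single events and of pairs also control the point probabilities. All results assume a dependency graph, and $\delta$ denotes the largest expected number of successes in a neighborhood. The contributions are as follows.

- If $\lambda\ge1$, $\theta\le1/16$ and $\delta\le\lambda^{1/4}$, then $d_{\rm loc}(P_W,\mathrm{Po}(\lambda))\le C\theta/\sqrt\lambda$ (Theorem 1). The graph and the joint distribution are otherwise arbitrary.
- If $\lambda\to\infty$ and $\delta\to0$, a local central limit theorem holds even when $\theta$ is not small. It requires that the local cluster sizes have an aperiodic limit law whose mean matches the variance (Theorem 2).
- If $\lambda\ge1$, $\delta\le1/8$, $\theta$ is small and the degrees are $O(\sqrt\lambda)$, then the relative entropy is $O(\theta^2)$ (Theorem 3). Matching lower bounds hold unless $b_1$ and $b_2$ nearly cancel (Corollary 3).

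The common tool is a bound on point probabilities that remains valid after conditioning on a few events (Proposition 1).

Section II treats the local distance and the local limit theorems. Section III treats the relative entropy, the entropy and related quantities. Logarithms are natural.

## II. Bounds on the Local Distance for Sums of Dependent Bernoulli Random Variables

### A. Setting and Review of Known Results

Let $\{X_\alpha\}_{\alpha\in I}$ be a finite family of Bernoulli random variables with $p_\alpha\triangleq\mathbb EX_\alpha>0$.

**Definition 1.** A graph on $I$ is a *dependency graph* if $(X_\alpha)_{\alpha\in A}$ and $(X_\alpha)_{\alpha\in A'}$ are independent whenever $A,A'$ are disjoint and no edge joins them.

Such a graph is fixed throughout. Let $B_\alpha$ consist of $\alpha$ and its neighbors, and let

$$\delta_\alpha\triangleq\sum_{\beta\in B_\alpha}p_\beta,\qquad\delta\triangleq\max_\alpha\delta_\alpha,\qquad b_1\triangleq\sum_\alpha p_\alpha\delta_\alpha,\qquad b_2\triangleq\sum_\alpha\sum_{\beta\in B_\alpha\setminus\{\alpha\}}\mathbb E[X_\alpha X_\beta].$$

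The parameter $\delta$ is essentially the one in Janson's form of Suen's inequality [12]. If all the $\delta_\alpha$ are equal, then $\delta=b_1/\lambda\le\theta$.

Let $G\triangleq\{\alpha:X_\alpha=1\}$ and $S_\alpha\triangleq|G\cap B_\alpha|$. For $K\subseteq I$, let

$$W_K\triangleq|G\cap K|,\qquad\lambda_K\triangleq\mathbb EW_K,\qquad T_K\triangleq\sum_{\beta\in G\cap K}\delta_\beta .$$

The subscript is omitted when $K=I$. Non-adjacent variables are uncorrelated, so

$$\sigma^2\triangleq\mathrm{Var}(W)=\lambda+b_2-b_1,\qquad\mathrm{Var}(W_K)\le\lambda+b_2.\tag{2}$$

Write $P$ and $\Pi$ for the probability mass functions of $W$ and of $Z\sim\mathrm{Po}(\lambda)$. Let $\Delta f(j)\triangleq f(j+1)-f(j)$ and $x_k\triangleq(k-\lambda)/\sqrt\lambda$. The notation $\mathbb E[V;E]$ means $\mathbb E[V1_E]$.

For $k\ge0$, the Stein equation $\lambda f(j+1)-jf(j)=1\{j=k\}-\Pi(k)$, $j\ge0$, has the solution

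$$f_k(j)=-\frac{\Pi(k)\,\mathbb P(Z<j)}{j\,\Pi(j)}\quad(1\le j\le k),\qquad f_k(j)=\frac{\Pi(k)\,\mathbb P(Z\ge j)}{j\,\Pi(j)}\quad(j>k).$$

It is negative and decreasing on $\{1,\dots,k\}$, and it is positive and decreases to zero after $k$. Its oscillation is at most $1/\lambda$ (see the proof of [3, Lemma 1.1.1]). Hence

$$\sup_{i,j\ge1}|f_k(i)-f_k(j)|\le\frac1\lambda,\qquad\sum_{j\ge1}|\Delta f_k(j)|\le\frac2\lambda.\tag{3}$$

### B. A New Bound on Conditional Point Probabilities

Call a triple $(A,J,K)$ of subsets of $I$ *admissible* if $\emptyset\ne J\subseteq K$, $\mathbb P(A\subseteq G)>0$, and $A\cap B_\gamma=\emptyset$ for every $\gamma\in J$. Let $\mathbb P_A$ and $\mathbb E_A$ denote conditioning on $A\subseteq G$. By Definition 1, this conditioning does not change the distribution of $W_J$.

A function $w$ on the subsets of $I$ is *monotone* if it is non-decreasing or non-increasing under inclusion. Let

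$$\partial w(G)\triangleq\sum_{\gamma\in I}p_\gamma\,|w(G)-w(G\setminus B_\gamma)|.$$

**Proposition 1.** For every admissible triple, every monotone $w\ge0$ and every integer $k$,

$$\lambda_J\,\mathbb E_A\Big[w(G)\Big(1-\frac{T_K}{\lambda_J}\Big)_+^2;\,W_K=k\Big]\le\mathbb E_A\Big[w(G)\big(2|W_J-\lambda_J|+3\delta\big)+2\,\partial w(G)\Big].\tag{4}$$

In each application, the left-hand side is simplified by noting that

$$\lambda_J(1-T_K/\lambda_J)_+^2\ge\lambda/3\quad\text{if }\lambda_J\ge3\lambda/4\text{ and }T_K\le\lambda/4.\tag{5}$$

**Remark 1.** Bounding concentration by inserting a monotone function of the sum into a Stein identity is a classical idea, developed for local dependence by Chen and Shao [8]. Here the test function depends on the whole configuration $G$. It solves a renewal equation whose kernel is read off from $G$, which cancels the main negative terms of the identity at the scale of a single integer.

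*Proof.* **Step 1: the test function.** For $R\subseteq I$ and $j\ge0$, let

$$r_R(j)\triangleq\frac1{\lambda_J}\sum_{\gamma\in J}p_\gamma1\{|R\cap K\cap B_\gamma|>j\},\qquad t_R\triangleq\sum_{j\ge0}r_R(j)=\frac1{\lambda_J}\sum_{\beta\in R\cap K}\lambda_{J\cap B_\beta}.$$

Both are non-decreasing in $R$, and $t_G\le T_K/\lambda_J$.

If $t_R<1$, let $u_R\triangleq\sum_{n\ge0}r_R^{*n}$ be the sum of the convolution powers of $r_R$. Its total mass is $1/(1-t_R)$. For $l\in\mathbb Z$, define

$$\Phi_R(l)\triangleq\sum_{0\le j\le l-k}u_R(j),\qquad\psi_R(l)\triangleq2t_R+(1-t_R)^2\,\Phi_R(l).$$

If $t_R\ge1$, let $\psi_R\equiv2$. In both cases $\psi_R$ is non-decreasing with values in $[0,2]$. Since $u_R-r_R*u_R$ is the unit mass at zero, the increments $v_R(l)\triangleq\psi_R(l)-\psi_R(l-1)$ satisfy

$$v_R(l)-\sum_{j\ge0}r_R(j)\,v_R(l-j)=(1-t_R)_+^2\,1\{l=k\}.\tag{6}$$

**Step 2: dependence on the configuration.** Let $R'\subseteq R$, $t=t_R$ and $t'=t_{R'}$. We claim that

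$$0\le\psi_R(l)-\psi_{R'}(l)\le\frac{3(t-t')}{\max\{1,t\}}.\tag{7}$$

If $t<1$, then

$$\psi_R-\psi_{R'}=2(t-t')+(1-t)^2(\Phi_R-\Phi_{R'})-(t-t')(2-t-t')\,\Phi_{R'}.$$

Since $u_R\ge u_{R'}$ pointwise, $0\le\Phi_R-\Phi_{R'}\le\frac1{1-t}-\frac1{1-t'}$. The second term therefore lies in $[0,t-t']$. The subtracted term lies in $[0,2(t-t')]$ because $\Phi_{R'}\le1/(1-t')$.

If $t'<1\le t$, the difference equals $2(1-t')-(1-t')^2\Phi_{R'}$, which lies in $[0,2(1-t')]$, and $1-t'\le(t-t')/t$. If $t'\ge1$, the difference is zero. This proves (7).

Write $G_\gamma\triangleq G\setminus B_\gamma$. Then

$$\sum_{\gamma\in J}p_\gamma(t_G-t_{G_\gamma})=\frac1{\lambda_J}\sum_{\beta\in G\cap K}\lambda_{J\cap B_\beta}^2\le\delta\,t_G.\tag{8}$$

**Step 3: increments.** Let $F(R)\triangleq\psi_R(|R\cap K|)$, $U\triangleq W_K$ and $n_\gamma\triangleq|G\cap K\cap B_\gamma|$. Then

$$F(G)-F(G_\gamma)=\sum_{j=0}^{n_\gamma-1}v_G(U-j)+\big[\psi_G(U-n_\gamma)-\psi_{G_\gamma}(U-n_\gamma)\big].$$

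All terms are non-negative, and $n_\gamma\ge1$ when $\gamma\in G\cap J$. Together with (7) and (8), this gives

$$\sum_{\gamma\in J}X_\gamma[F(G)-F(G_\gamma)]\ge W_J\,v_G(U),$$

$$\sum_{\gamma\in J}p_\gamma[F(G)-F(G_\gamma)]\le\lambda_J\sum_{j\ge0}r_G(j)\,v_G(U-j)+3\delta.$$

Subtracting and using (6),

$$\sum_{\gamma\in J}(X_\gamma-p_\gamma)[F(G)-F(G_\gamma)]\ge(W_J-\lambda_J)v_G(U)+\lambda_J(1-t_G)_+^21\{U=k\}-3\delta.\tag{9}$$

**Step 4: the Stein identity.** Let $c_w=0$ if $w$ is non-decreasing, and $c_w=2$ otherwise. For $\Psi\triangleq(F-c_w)w$,

$$\Psi(G)-\Psi(G_\gamma)=w(G)[F(G)-F(G_\gamma)]+(F(G_\gamma)-c_w)\,[w(G)-w(G_\gamma)].$$

The last term lies between $0$ and $2|w(G)-w(G_\gamma)|$.

For $\gamma\in J$, the variable $1\{A\subseteq G\}\Psi(G_\gamma)$ depends only on coordinates outside $B_\gamma$. Hence $\mathbb E_A[(X_\gamma-p_\gamma)\Psi(G_\gamma)]=0$, and so

$$\mathbb E_A[(W_J-\lambda_J)\Psi(G)]=\mathbb E_A\sum_{\gamma\in J}(X_\gamma-p_\gamma)[\Psi(G)-\Psi(G_\gamma)].$$

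Insert (9) and use $F(G)-v_G(U)=\psi_G(U-1)$. This yields

$$\lambda_J\mathbb E_A\big[w(G)(1-t_G)_+^2;U=k\big]\le\mathbb E_A\big[w(G)(W_J-\lambda_J)(\psi_G(U-1)-c_w)+3\delta w(G)+2\,\partial w(G)\big].$$

Since $|\psi_G-c_w|\le2$ and $t_G\le T_K/\lambda_J$, inequality (4) follows. ∎

### C. New Bounds on the Local Distance

**Theorem 1.** For every dependency graph with $\theta\le1/16$,

$$d_{\rm loc}(P_W,\mathrm{Po}(\lambda))\le\frac{13\,\theta}{\sqrt\lambda}+\frac{300\,(1+\delta)^2\,\theta}{\lambda}.\tag{10}$$

In particular, if also $\lambda\ge1$ and $\delta\le\lambda^{1/4}$, then the local distance is at most $C(b_1+b_2)/\lambda^{3/2}$ for an absolute constant $C$.

**Remark 2.** Suppose that $\lambda\to\infty$ and $\delta=O(\lambda^{1/4})$. Then the classical condition $\theta\to0$ already gives the local limit theorem $\sqrt\lambda\,d_{\rm loc}\to0$. The order $\theta/\sqrt\lambda$ cannot be improved, by Corollary 3 below. Approximations that also match the variance, as in [4], can be more accurate in models where the required smoothness is available.

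For $q\in(1,\infty]$, let $H_q(W)\triangleq-\frac q{q-1}\log\|P\|_q$ be the Rényi entropy, where $\frac q{q-1}=1$ for $q=\infty$.

**Corollary 1.** There are absolute constants $\theta_0,C>0$ such that, if $\lambda\ge1$, $\delta\le\lambda^{1/4}$ and $\theta\le\theta_0$, then

$$|H_q(W)-H_q(Z)|\le\frac{Cq}{q-1}\,\theta\qquad\text{for all }q\in(1,\infty].$$

### D. Examples for the New Bounds

**Example 1 (arithmetic progressions).** Keep each element of $\{1,\dots,n\}$ independently with probability $p$, and let $W$ count the surviving progressions of a fixed length $r\ge3$. Join two progressions if they intersect. Each progression meets $O(n)$ others, and only $O(1)$ of these in two or more points. Hence $\lambda\asymp n^2p^r$, $\delta=O(np^r)$ and $\theta=O(np^{r-1}+p)$. Theorem 1 gives

$$\sqrt\lambda\;d_{\rm loc}(P_W,\mathrm{Po}(\lambda))=O(np^{r-1}+p)\qquad\text{for }n^{-2/r}\ll p\ll n^{-1/(r-1)}.$$

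**Example 2 (a condition on $\delta$ is necessary).** Let $V$ be a sum of $m^2$ independent $\mathrm{Bern}(1/m)$ variables. Add the variable $X_0=1\{V=m\}$ and join it to all the others. Then $p_0\asymp m^{-1/2}$, $\lambda=m+p_0$, $b_1=(\lambda+m)p_0+1$ and $b_2=2mp_0$, so $\theta\asymp\lambda^{-1/2}$. However, $W=V+X_0$ never equals $m$. Thus $d_{\rm loc}\ge\Pi(m)\asymp\theta$, and the local limit theorem fails although $\theta\to0$. Here $\delta=\lambda$. The exponent $1/4$ in Theorem 1 is not claimed to be optimal.

### E. Proofs of the New Bounds in Section II-C

*1) A decomposition.* We start from the standard Chen-Stein expansion. For a function $f$, let

$$Y_f\triangleq\sum_\alpha\Big\{p_\alpha\big[f(W+1)-f(W-S_\alpha+1)\big]-X_\alpha\big[f(W)-f(W-S_\alpha+1)\big]\Big\}.\tag{11}$$

Since $X_\alpha$ is independent of $W-S_\alpha$, we have $\mathbb EY_f=\mathbb E[\lambda f(W+1)-Wf(W)]$.

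Order each $B_\alpha$ so that $\alpha$ comes last. For $\beta\in B_\alpha$, let $K_{\alpha\beta}$ consist of $I\setminus B_\alpha$ and the elements of $B_\alpha$ up to and including $\beta$. Let $U_{\alpha\beta}\triangleq W_{K_{\alpha\beta}}$. As $\beta$ runs through $G\cap B_\alpha$, the variable $U_{\alpha\beta}$ takes the values $W-S_\alpha+1,\dots,W$ in order. Telescoping gives

$$Y_f=\sum_\alpha\sum_{\beta\in B_\alpha}p_\alpha X_\beta\,\Delta f(U_{\alpha\beta})-\sum_\alpha\sum_{\beta\in B_\alpha\setminus\{\alpha\}}X_\alpha X_\beta\,\Delta f(U_{\alpha\beta}).\tag{12}$$

Consequently,

$$\mathbb E[Wf(W)-\lambda f(W+1)]=\lambda\sum_{j\ge1}g(j)\,\Delta f(j),\qquad g\triangleq g_2-g_1,\tag{13}$$

where

$$g_1(j)\triangleq\frac1\lambda\sum_\alpha\sum_{\beta\in B_\alpha}p_\alpha\mathbb E[X_\beta;U_{\alpha\beta}=j],\qquad g_2(j)\triangleq\frac1\lambda\sum_\alpha\sum_{\beta\in B_\alpha\setminus\{\alpha\}}\mathbb E[X_\alpha X_\beta;U_{\alpha\beta}=j].$$

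Each term that does not vanish identically corresponds to an admissible triple, which we call a *local triple*. It has $K=K_{\alpha\beta}$ and $J=I\setminus(B_\alpha\cup B_\beta)$, with $A=\{\beta\}$ for $g_1$ and $A=\{\alpha,\beta\}$ for $g_2$. Local triples satisfy $\lambda_J\ge\lambda-2\delta$. The measures $g_1$ and $g_2$ are mixtures of the laws $\mathbb P_A(W_K=\cdot)$, with total masses $b_1/\lambda$ and $b_2/\lambda$.

*2) Proof of Theorem 1.* If $\delta>\lambda/8$, the right-hand side of (10) exceeds $\theta$, and (1) suffices. Assume therefore that $\delta\le\lambda/8$. Fix $k$ and take $f=f_k$, so that $P(k)-\Pi(k)=\mathbb EY_f$.

Consider first the event $T\le\lambda/4$. For each local triple and each $j$, Proposition 1 with $w=1$, together with (2) and (5), gives

$$\mathbb P_A(W_K=j,\ T\le\lambda/4)\le\frac3\lambda\big(2\sqrt{\lambda+b_2}+3\delta\big).$$

By (3), (12) and $b_2\le\lambda/16$,

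$$\mathbb E[|Y_f|;T\le\lambda/4]\le(b_1+b_2)\cdot\frac2\lambda\cdot\frac3\lambda\big(2\sqrt{\lambda+b_2}+3\delta\big)\le\frac{13\theta}{\sqrt\lambda}+\frac{18\delta\theta}\lambda.\tag{14}$$

On the complementary event we use $|Y_f|\le1+W/\lambda$, which follows from (3) and (11). If $T>\lambda/4$, then $T_{B_\alpha}>\lambda/8$ or $T_{I\setminus B_\alpha}>\lambda/8$. The latter event is independent of $X_\alpha$. By Markov's inequality,

$$\mathbb E[W;T>\lambda/4]\le\lambda\,\mathbb P(T>\lambda/8)+\frac8\lambda\sum_\alpha\mathbb E[X_\alpha T_{B_\alpha}]\le\lambda\,\mathbb P(T>\lambda/8)+\frac{8(b_1+\delta b_2)}\lambda.$$

Now $\mathbb ET=b_1\le\lambda/16$ and $\mathrm{Var}(T)\le\delta(b_1+\delta b_2)$. Chebyshev's inequality gives

$$\mathbb P(T>\lambda/4)+\mathbb P(T>\lambda/8)\le\frac{285\,\delta(b_1+\delta b_2)}{\lambda^2}.$$

Therefore

$$\mathbb E[|Y_f|;T>\lambda/4]\le\frac{(285\delta+8)(b_1+\delta b_2)}{\lambda^2}\le\frac{(285\delta+8)(1+\delta)\,\theta}\lambda.$$

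Adding (14) proves (10). ∎

*3) Proof of Corollary 1.* Let $a=1-1/q$. By (1) and Theorem 1,

$$\|P-\Pi\|_q\le\|P-\Pi\|_1^{1-a}\,\|P-\Pi\|_\infty^a\le C\theta\lambda^{-a/2}.$$

By Chebyshev's inequality, $\Pi$ gives mass at least $3/4$ to a set of at most $5\sqrt\lambda$ integers. Hölder's inequality then gives $\|\Pi\|_q\ge\frac3{20}\lambda^{-a/2}$. Thus $\|P\|_q/\|\Pi\|_q=1+O(\theta)$ uniformly in $q$, and the claim follows by taking logarithms. ∎

### F. Generalization: Rare Events that Occur in Clusters

When $b_2$ is comparable to $\lambda$, the Poisson approximation is in general no longer valid. Proposition 1 still applies. For $j\ge1$, let $N_j\triangleq|\{\alpha\in G:S_\alpha\ge j\}|$, and let $\varphi$ denote the standard normal density.

**Theorem 2.** Consider a sequence of Bernoulli families with dependency graphs such that $\lambda\to\infty$ and $\delta\to0$. Let $L$ be a positive integer-valued random variable with finite mean $\mu$, whose support has greatest common divisor $1$. Assume that $\sigma^2/\lambda\to\mu$ and that, for every $j\ge1$,

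$$N_j/\lambda\to\nu_j\triangleq\mathbb P(L\ge j)\quad\text{in probability}.$$

Then

$$\sup_k\Big|\sigma\,\mathbb P(W=k)-\varphi\Big(\frac{k-\lambda}\sigma\Big)\Big|\to0,\qquad H(W)-\tfrac12\log(2\pi e\sigma^2)\to0.\tag{15}$$

The divisor condition cannot be omitted, since duplicating every variable makes $W$ even.

**Corollary 2.** Suppose that the degrees are uniformly bounded, $\lambda\to\infty$ and $\max_\alpha p_\alpha\to0$. Suppose also that the expected number of successes with no successful neighbor is at least a fixed positive fraction of $\lambda$. Then (15) holds.

*Proof of Theorem 2.* Since $b_1\le\delta\lambda$, we have $\sum_j\mathbb EN_j/\lambda=1+b_2/\lambda\to\mu=\sum_j\nu_j$. Also $0\le N_j\le W$ and $W/\lambda\to1$ in $L^2$. Hence $N_j/\lambda\to\nu_j$ in $L^2$ for each $j$, and

$$\sum_{j\ge1}\mathbb E|N_j/\lambda-\nu_j|\to0.\tag{16}$$

**Step 1: a convolution equation.** For $k\in\mathbb Z$, let

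$$m(k)\triangleq\lambda^{-1}\,\mathbb E[W-\lambda;\,W>k].\tag{17}$$

Up to normalization, this is the discrete zero-bias distribution of $W$ [11]. By the independence of $X_\alpha$ and $W-S_\alpha$,

$$m(k)=\frac1\lambda\sum_\alpha\mathbb E[X_\alpha-p_\alpha;\,W-S_\alpha\le k<W]=\frac1\lambda\sum_{j\ge1}\mathbb E[N_j;W=k+j]-g_1(k+1).$$

Define $\varepsilon(k)\triangleq m(k)-\sum_{j\ge1}\nu_jP(k+j)$. By (16) and $\|g_1\|_1\le\delta$, we have $\|\varepsilon\|_1\to0$.

**Step 2: the bound $\|\varepsilon\|_\infty=o(\lambda^{-1/2})$.** For $k\ge2\lambda$, Chebyshev's inequality gives $|\varepsilon(k)|=O(1/\lambda)$. Let $k<2\lambda$ and fix an integer $\ell\ge1$. We apply Proposition 1 to local triples and to $(\emptyset,I,I)$, only at levels not exceeding $3\lambda$. At such levels $T_K\le3\delta\lambda$, so (5) eventually applies. The constants $C$ below do not depend on $k$ or $\ell$.

(a) Take $w=1$. This gives $g_1(k+1)\le C\delta\lambda^{-1/2}$. It also gives $\|P\|_\infty\le C\lambda^{-1/2}$, where levels above $3\lambda$ are covered by Chebyshev's inequality. Hence

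$$\sum_{j>\ell}\nu_jP(k+j)\le C\lambda^{-1/2}\sum_{j>\ell}\nu_j.$$

(b) For $j\le\ell$, take $w$ to be the positive or the negative part of $N_j/\lambda-\nu_j$. Both are monotone. For each $\alpha$ counted by $N_j$, choose $j$ elements of $G\cap B_\alpha$, including $\alpha$. After $B_\gamma$ is removed, $\alpha$ is still counted unless $B_\gamma$ contains one of these elements. Thus $\partial w\le j\delta W/\lambda$. Proposition 1 and the Cauchy-Schwarz inequality give

$$\tfrac\lambda3\,\mathbb E[w;W=k+j]\le\|w\|_2\,(2\sigma+3\delta)+2j\delta=o(\sqrt\lambda).$$

(c) By the definition of $U_{\alpha\beta}$,

$$\sum_{j>\ell}\mathbb E[N_j;W=k+j]\le\sum_\alpha\sum_{\beta\in B_\alpha\setminus\{\alpha\}}\mathbb E[X_\alpha X_\beta;\,U_{\alpha\beta}=k+1,\ S_\alpha>\ell].$$

For each term take $w=1\{S_\alpha>\ell\}$. As in (b), $\partial w\le(\ell+1)\delta$. Proposition 1 gives

$$\mathbb P_A(U_{\alpha\beta}=k+1,\ S_\alpha>\ell)\le C\lambda^{-1/2}\,\mathbb P_A(S_\alpha>\ell)^{1/2}+C\ell/\lambda.$$

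Sum over the pairs and apply the Cauchy-Schwarz inequality:

$$\frac1\lambda\sum_{j>\ell}\mathbb E[N_j;W=k+j]\le\frac C{\sqrt\lambda}\Big(\frac1\lambda\sum_\alpha\mathbb E[X_\alpha S_\alpha;S_\alpha>\ell]\Big)^{1/2}+\frac{C\ell}\lambda.$$

The quantity in parentheses equals $\lambda^{-1}\mathbb E[\ell N_{\ell+1}+\sum_{j>\ell}N_j]$, which tends to $\mathbb E[L;L>\ell]$ by (16).

Combining (a)–(c), passing to the limit along the sequence, and then letting $\ell\to\infty$ proves the claim.

**Step 3: the central limit theorem.** Let $\chi(t)\triangleq\mathbb Ee^{itx_W}$. Summation by parts gives $\mathbb E[(W-\lambda)f(W)]=\lambda\sum_km(k)\Delta f(k)$. Since $\|\varepsilon\|_1\to0$,

$$\chi'(t)=i\sqrt\lambda\,\big(e^{it/\sqrt\lambda}-1\big)\sum_km(k)e^{itx_k}=-\mu t\chi(t)+o(1)$$

uniformly on bounded intervals. Hence $x_W$ converges in distribution to $\mathcal N(0,\mu)$. Its second moments are bounded and the limit law is continuous, so, uniformly in $k$,

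$$\sqrt\lambda\,m(k)=\mathbb E[x_W;\,x_W>x_k]=\sqrt\mu\,\varphi(x_k/\sqrt\mu)+o(1).\tag{18}$$

**Step 4: deconvolution.** We argue as in the Fourier proof of the renewal theorem [10]. The function $\sum_j\nu_jz^j=z(1-\mathbb Ez^L)/(1-z)$ equals $\mu$ at $z=1$. By the divisor condition, it has no zero on the unit circle. By Wiener's lemma, its reciprocal there is $\sum_{n\in\mathbb Z}a_nz^n$ with $\sum_n|a_n|<\infty$, and $\sum_na_n=1/\mu$. Therefore

$$P(k)=\sum_na_n\,[m(k+n)-\varepsilon(k+n)].$$

Step 2, (18) and the uniform continuity of $\varphi$ give $\sqrt{\mu\lambda}\,P(k)=\varphi(x_k/\sqrt\mu)+o(1)$ uniformly in $k$. This is the first assertion of (15).

Finally, let $V$ be uniform on $[0,1)$ and independent of $W$. The variable $(W+V-\lambda)/\sigma$ has differential entropy $H(W)-\log\sigma$ and variance tending to $1$. So the upper limit of $H(W)-\log\sigma$ is at most $\frac12\log(2\pi e)$. The density of this variable converges uniformly to $\varphi$, and is therefore eventually at most $1$. Fatou's lemma gives the matching lower limit. ∎

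*Proof of Corollary 2.* Let $|B_\alpha|\le d$ for all $\alpha$, so that $\delta\to0$. Each summand $X_\alpha1\{S_\alpha\ge j\}$ of $N_j$ is independent of every summand at graph distance greater than three. Hence $\mathrm{Var}(N_j)\le d^3\lambda$. Also $N_j=0$ for $j>d$. Every subsequence thus has a further subsequence that satisfies the assumptions of Theorem 2, with $\mathbb P(L=1)=\lim\mathbb E[N_1-N_2]/\lambda>0$. ∎

## III. Bounds on the Relative Entropy, the Entropy and Related Quantities

### A. Review of the Information Measures

As in [17], the relative entropy, Chernoff information, Bhattacharyya parameter and Hellinger distance are

$$D\triangleq\sum_kP(k)\log\frac{P(k)}{\Pi(k)},\qquad\mathrm{CI}\triangleq\sup_{0<t<1}\Big\{-\log\sum_kP(k)^t\,\Pi(k)^{1-t}\Big\},$$

$$\mathrm{BC}\triangleq\sum_k\sqrt{P(k)\Pi(k)},\qquad d_{\rm H}\triangleq\sqrt{1-\mathrm{BC}}.$$

The choice $t=1/2$ and Jensen's inequality give the standard relations

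$$d_{\rm H}^2\le-\log\mathrm{BC}\le\mathrm{CI}\le D.\tag{19}$$

For independent summands, $D$ is of order $\theta^2$ when $\theta$ is bounded away from $1$ [5]. For locally dependent summands, relative errors of tail probabilities were studied in [7].

### B. New Upper and Lower Bounds

Let $\rho\triangleq(b_2-b_1)/\lambda=\sigma^2/\lambda-1$.

**Theorem 3.** For every $\kappa\ge1$ there are constants $\theta_0,c,C>0$, depending only on $\kappa$, with the following property. If

$$\lambda\ge1,\qquad\delta\le\tfrac18,\qquad\max_\alpha|B_\alpha|\le\kappa\sqrt\lambda,\qquad\theta\le\theta_0,$$

then

$$c\,\rho^2\le d_{\rm H}^2\le-\log\mathrm{BC}\le\mathrm{CI}\le D\le C\,\theta^2\tag{20}$$

and

$$\Big|H(W)-H(Z)-\frac\rho2\Big|\le C\Big(\theta^2+\frac\theta{\sqrt\lambda}\Big).\tag{21}$$

**Corollary 3.** Assume in addition that $|b_2-b_1|\ge\eta\,(b_1+b_2)$ for some $\eta>0$. Then each of

$$d_{\rm TV},\qquad\sqrt\lambda\,d_{\rm loc},\qquad d_{\rm H},\qquad\sqrt{\mathrm{CI}},\qquad\sqrt D$$

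lies between two positive multiples of $\theta$, with factors depending only on $\kappa$ and $\eta$.

**Remark 3.** For independent summands one may take $b_2=0$ and $\eta=\kappa=1$. Corollary 3 is thus an analogue, for dependent summands, of the two-sided bounds in [2], [5] and [17]. Some condition relating $b_1$ and $b_2$ is unavoidable, since superfluous edges increase both coefficients without changing $W$.

### C. Applications of the New Bounds

The following are the two dependent examples of [17, Section II-D].

**Example 3 (random orientation of the cube).** Orient the edges of $\{0,1\}^n$ by independent fair coins. Let $W$ count the vertices of out-degree $k$, where $2\le k\le n-2$. The cube is a dependency graph, $\lambda=\binom nk$, and $|B_\alpha|=n+1\le3\sqrt\lambda$. With $p=2^{-n}\lambda$,

$$\delta=\frac{b_1}\lambda=(n+1)p,\qquad\frac{b_2}\lambda=\frac{4k(n-k)}n\,p.$$

If $np$ is below an absolute constant, Theorem 3 gives $D=O(n^2p^2)$ and

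$$H(W)=H(Z)-\frac p2\Big(1+\frac{(n-2k)^2}n\Big)+O\Big(n^2p^2+\frac{np}{\sqrt\lambda}\Big).$$

If also $k/n$ is bounded away from $1/2$, then $D\asymp n^2p^2$.

**Example 4 (exceedances of a Gaussian moving average).** Let $Y_i=(\zeta_i+a\zeta_{i+1})/\sqrt{1+a^2}$, where the $\zeta_i$ are independent standard normal variables and $a$ is fixed. Let $W$ count the indices $i\le n$ with $Y_i>t$. Put $p=\mathbb P(Y_1>t)$ and $q=\mathbb P(Y_2>t\mid Y_1>t)$. The path is a dependency graph, with

$$b_1=(3n-2)p^2,\qquad b_2=2(n-1)pq.$$

As $t\to\infty$, $q\to0$, and $q/p$ tends to $0$, $1$ or $\infty$ according to whether $a<0$, $a=0$ or $a>0$. Hence, for large $t$ and uniformly over $n\ge1/p$,

$$\sqrt{np}\;d_{\rm loc}\asymp p+q,\qquad D\asymp\mathrm{CI}\asymp(p+q)^2.$$

If moreover $t\to\infty$ and $np\to\infty$, then $H(W)-H(Z)\sim q-\frac32p$.

### D. Proofs of the New Results in Section III-B

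Below, $C$ and the constants in $O(\cdot)$ depend only on $\kappa$, and $\theta_0\le1/16$ is taken sufficiently small. Let $d\triangleq\max_\alpha|B_\alpha|$, $\bar k\triangleq\max\{k,1\}$, and

$$\Lambda(y)\triangleq y\log(y/\lambda)-y+\lambda,\qquad y\ge0.$$

Taylor's and Stirling's formulas give, for $\lambda\ge1$ and integers $k\ge0$,

$$\frac{x_k^2}{2(1+|x_k|)}\le\Lambda(k)\le x_k^2,\qquad\Big|\Lambda(k)-\frac{x_k^2}2\Big|\le\frac{|x_k|^3}{2\sqrt\lambda},\tag{22}$$

$$-\log\Pi(k)=\Lambda(k)+\tfrac12\log(2\pi\bar k)+O(1/\bar k),\qquad\frac1{2(1+|x_k|)}\le\sqrt{\bar k/\lambda}\le1+|x_k|.\tag{23}$$

*1) Proof of Theorem 3.*

**Step 1: exponential moments.** For a local triple, both $W_K-W_J$ and $W-W_J$ lie in $[0,2d]$. The variable $W_J$ has the same law under $\mathbb P_A$ and $\mathbb P$. Hence, for real $s$,

$$\mathbb E_Ae^{sW_K}\le e^{2|s|d}M(s),\qquad M(s)\triangleq\mathbb Ee^{sW}.\tag{24}$$

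Taking $f(j)=e^{sj}$ in (13) gives $|M'(s)/M(s)-\lambda e^s|\le\lambda\theta\,|e^s-1|\,e^{2|s|d}$. By integration,

$$\log M(s)\le\lambda(e^s-1)+\theta e^{2|s|d}\,\lambda(e^s-1-s).\tag{25}$$

The choice $s=\pm\lambda^{-1/2}$ shows that $\mathbb Ee^{|x_W|}\le C$. The same bound holds for $Z$.

For real $y\ge0$, let $s_y\triangleq\log\frac{9y+\lambda}{10\lambda}$. Concavity of the logarithm gives

$$s_yy-\lambda(e^{s_y}-1)\ge0.9\,\Lambda(y).$$

Moreover,

$$\lambda s_y^2\le200\,\Lambda(y),\qquad\lambda(e^{s_y}-1-s_y)\le100\,\Lambda(y).\tag{26}$$

For $y\ge\lambda$, this holds because $0\le s_y\le a\triangleq\log(y/\lambda)$ and $\Lambda(y)\ge\lambda(e^a-1-a)\ge\lambda a^2/2$. For $y<\lambda$, it holds because $0<-s_y\le9(\lambda-y)/\lambda$ and $\Lambda(y)\ge(\lambda-y)^2/(2\lambda)$. In particular, $|s_y|d\le\kappa\sqrt{200\Lambda(y)}$.

Let $\mathcal Y$ be the interval $\{y\ge0:\Lambda(y)\le5\log(1/\theta)\}$. For $\theta_0$ small enough, $\theta e^{2|s_y|d}\le10^{-4}$ on $\mathcal Y$. Then (25) and (26) yield

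$$\mathbb Ee^{s_y(W-y)}\le e^{-0.89\Lambda(y)},\qquad y\in\mathcal Y.\tag{27}$$

This also holds for $Z$. Markov's inequality at the non-zero endpoints of $\mathcal Y$ gives

$$\mathbb P(W\notin\mathcal Y)\le2\theta^4,\qquad\mathbb P(Z\notin\mathcal Y)\le2\theta^4.\tag{28}$$

**Step 2: a non-uniform local bound.** We show that, for integers $k\in\mathcal Y$,

$$|g(k)|\le C\theta\lambda^{-1/2}e^{-0.6\Lambda(k)}.\tag{29}$$

It suffices to prove $\mathbb P_A(W_K=k)\le C\lambda^{-1/2}e^{-0.6\Lambda(k)}$ for every local triple. Put $s=s_k$.

If $k>2\lambda$, then $\Lambda(k)\ge\lambda/3$. By (24) and (27), $\mathbb P_A(W_K=k)\le e^{2|s|d-0.89\Lambda(k)}$, which is enough.

If $k\le2\lambda$, apply Proposition 1 with $w(G)=\exp\big(\frac34s(W_K-k)\big)$. On the event $W_K=k$ we have $w=1$ and $T_K\le\delta k\le\lambda/4$. Also $\lambda_J\ge3\lambda/4$, so (5) applies. Furthermore,

$$\partial w(G)\le w(G)\,|s|\,e^{|s|d}\,\delta W_K.$$

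With norms taken under $\mathbb P_A$, Step 1 gives

$$\|w\|_{4/3}\le e^{2|s|d-0.66\Lambda(k)},\qquad\|W_J-\lambda_J\|_4\le C\sqrt\lambda,\qquad\|W_K\|_4\le C\lambda.$$

By Hölder's inequality,

$$\mathbb P_A(W_K=k)\le C\lambda^{-1/2}\big(1+|s|\sqrt\lambda\big)\,e^{3|s|d-0.66\Lambda(k)}.$$

Both $|s|\sqrt\lambda$ and $|s|d$ are $O(\sqrt{\Lambda(k)})$, so (29) follows.

**Step 3: the likelihood ratio.** Taking $f(j)=1\{j>k\}$ in (13) shows that the function $m$ in (17) equals $P+g$. By its definition, $\lambda m(k-1)-\lambda m(k)=(k-\lambda)P(k)$. Since $k\Pi(k)=\lambda\Pi(k-1)$, the ratio $h\triangleq m/\Pi$ satisfies

$$h(j)-h(j-1)=\frac{(j-\lambda)\,g(j)}{j\,\Pi(j)},\qquad j\ge1.\tag{30}$$

Let $k_0=\lfloor\lambda\rfloor$, which belongs to $\mathcal Y$. Theorem 1 and (29) give $|h(k_0)-1|\le C\theta$.

For $k\in\mathcal Y$, sum (30) between $k_0$ and $k$. There are at most $\sqrt\lambda(1+|x_k|)$ terms, and each index $j$ lies between $\lambda$ and $k$. By (23) and (29), each term is at most $C\theta\lambda^{-1/2}(1+|x_k|)^2e^{0.4\Lambda(k)}$ in absolute value. Since $P/\Pi=h-g/\Pi$, it follows using (22) that

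$$\Big|\frac{P(k)}{\Pi(k)}-1\Big|\le C\theta(1+|x_k|)^3e^{0.4\Lambda(k)}\le C\theta\,e^{0.45\Lambda(k)},\qquad k\in\mathcal Y.\tag{31}$$

**Step 4: the upper bound on $D$.** Write $D=\sum_k[P\log(P/\Pi)-P+\Pi](k)$. Each term is at most $(P-\Pi)^2/\Pi$. By (22), (23) and (31), the terms with $k\in\mathcal Y$ contribute at most

$$C\theta^2\sum_k\Pi(k)e^{0.9\Lambda(k)}\le\frac{C\theta^2}{\sqrt\lambda}\sum_k(1+|x_k|)e^{-0.1\Lambda(k)}\le C\theta^2.$$

Theorem 1 implies $P(k)\le C\lambda^{-1/2}$ for every $k$. Hence $\log(P(k)/\Pi(k))\le C(1+x_k^2)$ by (22) and (23). By (28) and the Cauchy-Schwarz inequality, the remaining terms contribute at most

$$C\,\mathbb E[1+x_W^2;\,W\notin\mathcal Y]+\mathbb P(Z\notin\mathcal Y)\le C\theta^2.$$

Thus $D\le C\theta^2$.

**Step 5: the lower bound.** Write $|P-\Pi|=|\sqrt P-\sqrt\Pi|\,(\sqrt P+\sqrt\Pi)$. The Cauchy-Schwarz inequality and the moment bounds of Step 1 give

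$$\sum_k|P(k)-\Pi(k)|\,(1+x_k^4)\le C\,d_{\rm H}\le C\sqrt D\le C\theta.\tag{32}$$

By (2),

$$\sum_k\big(P(k)-\Pi(k)\big)x_k^2=\rho.\tag{33}$$

Hence $|\rho|\le Cd_{\rm H}$. Together with (19), this proves (20).

**Step 6: the entropy.** From (22) and (23), treating $k\ge\lambda/2$ and $k<\lambda/2$ separately,

$$-\log\Pi(k)=\tfrac12\log(2\pi\lambda)+\tfrac12x_k^2+O\big((1+|x_k|^3)/\sqrt\lambda\big).$$

Substitute this into the identity

$$H(W)-H(Z)=-D-\sum_k\big(P(k)-\Pi(k)\big)\log\Pi(k).$$

Then (20), (32) and (33) give (21). ∎

*2) Proof of Corollary 3.* The upper bounds follow from (1), (10) and (20). The lower bounds on $d_{\rm H}$, $\mathrm{CI}$ and $D$ follow from (20). For $u\ge1$, (32) and (33) imply

$$\eta\theta\le|\rho|\le u^2\sum_{|x_k|\le u}|P(k)-\Pi(k)|+\frac{C\theta}{u^2}.$$

Choose $u$ so that $C/u^2\le\eta/2$. The sum is then at least $\eta\theta/(2u^2)$. It is also at most $2d_{\rm TV}$, and at most $3u\sqrt\lambda\,d_{\rm loc}$. This gives the two remaining lower bounds. ∎
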